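# Minimax Rates for Classification with Boundaries of Critical Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax rate for learning a decision boundary of Hölder smoothness $\gamma$ in $\mathbb R^d$ has been known since Mammen and Tsybakov (1999), except at the critical value $\gamma=d-1$. There the classical upper and lower bounds differ by a factor $\log n$. We determine the power of the logarithm in every dimension. For $d\ge3$, the minimax excess risk has exact order $n^{-1/2}(\log n)^{3/4}$ under every Tsybakov margin exponent, and we also find its exact dependence on a Massart margin. For $d=2$, which includes monotone classifiers in the plane, it is $n^{-1/2}(\log n)^{1/2+o(1)}$. The planar rate is strictly faster than the rate of uniform convergence over the class, which is governed by the Leighton–Shor matching theorem. Finally, a class with entropy of the same order requires the full factor $\log n$, so the order of the entropy does not determine the minimax rate of classification.

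**Keywords:** minimax rate, boundary fragment, margin condition, monotone classification, statistical learning theory

## 1 Introduction

Let $\mathcal Z=[0,1]^d$, $d\ge2$, be the input space, and let $(Z,Y)$ be a random element of $\mathcal Z\times\{-1,1\}$. Write $\mu$ for the law of $Z$ and $\eta(z)=\mathbb E[Y\mid Z=z]$. We identify a classifier with the set $G$ on which it predicts $+1$. Its expected risk is $\mathbb P\{Y=1\}-S(G)$, where $S(G):=\mathbb E[Y\mathbf 1_G(Z)]$. A Bayes set $G^*$ is a set with $\eta\ge0$ on $G^*$ and $\eta\le0$ elsewhere. The excess risk of $G$ is
$$\mathcal E(G):=S(G^*)-S(G)=\int_{G\triangle G^*}|\eta|\,d\mu .$$

Given $n$ independent examples, empirical risk minimization (ERM) maximizes $\widehat S(G):=\frac1n\sum_iY_i\mathbf 1_G(Z_i)$ over a class $\mathcal G$. Its usual analysis bounds the deviation $W(G):=\widehat S(G)-S(G)$ uniformly over $\mathcal G$. We ask how small the excess risk can be made by an arbitrary learning rule.

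### 1.1 Boundary Fragments and Margin Conditions

Put $m=d-1$. A function $f$ on $[0,1]^m$ defines the **boundary fragment** $G_f:=\{(x,t)\in\mathcal Z:t\le f(x)\}$. We consider distributions that have a Bayes set in $\mathcal G$ and whose marginal has a density bounded by a constant $D\ge1$. The noise is restricted in one of two ways:

- **(M)** $|\eta|\ge h$, where $h\in[0,1]$. The value $h=0$ imposes no restriction.
- **(T)** $\mu\{|\eta|\le u\}\le C_0u^\alpha$ for $0<u<1$, where $\alpha,C_0>0$.

Let $\mathfrak M_n(\mathcal G,h)$ and $\mathfrak T_n(\mathcal G,\alpha)$ denote $\inf_{\widehat G}\sup\mathbb E\,\mathcal E(\widehat G)$ under (M) and (T), respectively. The infimum includes randomized rules and rules whose output lies outside $\mathcal G$.

Fragments of smoothness $\gamma$ have entropy of order $\delta^{-\rho}$ at accuracy $\delta$, where $\rho=m/\gamma$. For $\rho<1$, the rate under (T) is $n^{-(1+\alpha)/(2+\alpha+\alpha\rho)}$ (Mammen and Tsybakov, 1999; Tsybakov, 2004), and Massart and Nédélec (2006) treated (M). For $\rho>1$, the rate is the noiseless one, $n^{-1/(1+\rho)}$; see Korostelev and Tsybakov (1993), Mammen and Tsybakov (1999) and Han (2021).

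### 1.2 Risk Bounds at the Critical Smoothness

The remaining case is $\rho=1$. Fix $A\ge1$. Let $\mathcal H_d$ be the class of fragments $G_f$ with $0\le f\le1$, where all derivatives of $f$ of order at most $m-1$ are bounded by $A$ and are $A$-Lipschitz.

For this class, the classical arguments give a lower bound $n^{-1/2}$ and an upper bound $n^{-1/2}\log n$. Dyadic decision trees (Scott and Nowak, 2006), for which the rate $(\log n/n)^{1/d}$ is often quoted, do not close the gap. When $d=2$, their penalty receives a contribution of order $\sqrt{\log n/n}$ from each of about $\log n$ depths.

More is known about uniform convergence. For uniform inputs and pure-noise labels, the supremum of $W$ over monotone subsets of the square is dual to a matching problem between the positive and the negative examples. Its order is $n^{-1/2}(\log n)^{3/4}$ (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989), and Talagrand (1994) derived the upper bound from the geometry of ellipsoids. This gives no minimax lower bound, because every classifier has zero excess risk under pure noise. We know of no earlier minimax lower bound for $\mathcal H_d$ of larger order than $n^{-1/2}$, and of no upper bound below the matching rate.

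### 1.3 Overview of Main Results

We prove that, with no margin condition or with (T) for any $\alpha$, the minimax excess risk of $\mathcal H_d$ is
$$\Theta\!\left(\frac{(\log n)^{3/4}}{\sqrt n}\right)\quad\text{if } d\ge3,\qquad\qquad \frac{(\log n)^{1/2+o(1)}}{\sqrt n}\quad\text{if } d=2 .$$
The new parts are the lower bounds and the planar upper bound. The upper bound for $d\ge3$ is a localized form of Talagrand's argument.

For the lower bounds, we draw a boundary that is random at about $\log n$ scales. We place the signal in its vicinity, with strength inversely proportional to the distance from it. Every scale then contributes equally to the excess risk. However, the signals of the boundary and of an independent ghost copy are positively correlated only where the two nearly meet, and we show that such meetings are rare.

Second-moment bounds for hidden paths were used for detection by Arias-Castro et al. (2008). Kothari and Livni (2018) related learning to the detection of non-random labels.

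In the plane, meetings are more frequent, and a learner can exploit this. We construct a test that detects a signal of size $(\log n)^{1/2+\varepsilon}$, well below the uniform deviation. Running it on all dyadic squares yields a data-dependent class of low complexity that contains a good classifier.

Section 2 constructs the random boundaries, and Section 3 presents the test. The risk bounds are stated in Section 4, and Section 5 concludes. Appendix A collects three inequalities, and Appendix B contains the proofs. Constants $c,C>0$ may depend on the fixed parameters $d,A,D,\alpha,C_0,b,\varepsilon$, but not on $n,h,K$ or $L$.

## 2 Multiscale Random Boundaries

Write $|g|_m(x)$ for the largest absolute value at $x$ of a partial derivative of $g$ of order at most $m$, and put $\|g\|_{C^m}=\sup_x|g|_m(x)$.

Fix a smooth $\chi:\mathbb R^m\to[0,1]$ that equals $1$ for $|u|\le1/200$ and vanishes for $|u|\ge1/100$. Let $\mathcal W_k$ be the grid in $[0,1]^m$ with spacing $4^{-k}/\lceil100\sqrt m\rceil$. Every point of $[0,1]^m$ is within $4^{-k}/200$ of $\mathcal W_k$.

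**Definition 1 (Multiscale Boundary).** Let $K\ge1$. For $0\le k\le K$ and $w\in\mathcal W_k$, let the vectors $\xi_{k,w}$ be independent and uniform on $[-\frac12,\frac12]^{m+1}$, and set
$$\phi_{k,w}(x):=4^{-mk}\chi(u)\,\langle\xi_{k,w},(1,u)\rangle,\qquad u=4^k(x-w).$$
Put $F_k:=\sum_{l\le k}\sum_{w\in\mathcal W_l}\phi_{l,w}$ and $F:=F_K$.

At a fixed point, the derivatives of $F_k$ behave like a random walk in $k$. As in Shor's (1986) lower bound for matchings, we stop the construction where they become too large.

**Lemma 2.** There is a smooth function $\widetilde F$, determined by the $\xi_{k,w}$ and supported in $(-1,2)^m$, such that $\|\widetilde F\|_{C^m}\le C\sqrt K$ always, and $\mathbb P\{\widetilde F(x)=F(x)\}\ge\frac12$ for every $x$.

The next theorem controls how long $F$ stays in the vicinity of another function. Put $\Gamma:=1$ if $m\ge2$, and $\Gamma:=\sqrt K$ if $m=1$.

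**Theorem 3.** There is $c_1>0$, depending only on $m$, with the following property. For every probability density $q$ on $\mathbb R$ with $q\le4^{mK}$, and every measurable $g:[0,1]^m\to\mathbb R$,
$$\mathbb E\exp\Big(\frac{c_1}{\Gamma}\int_{[0,1]^m}q\big(F(x)-g(x)\big)\,dx\Big)\le2 .$$

For $m\ge2$, the bound does not deteriorate with the number of scales. The factor $\sqrt K$ for $m=1$ is the source of the different exponent in the plane.

## 3 Loads of Dyadic Squares

In this section $d=2$ and $G^*=G_{f^*}$, where $f^*:[0,1]\to[0,1]$ is 1-Lipschitz. Fix a sufficiently large integer $L$. The dyadic squares of level $k\in\{0,\dots,L\}$ have side $s(Q)=2^{-k}$, and we assign their edges so that they partition $\mathcal Z$. At most three squares in a column meet the graph of $f^*$.

**Definition 4 (Load).** The load of a dyadic square $Q$ is
$$\Lambda(Q):=\frac{2^L}{s(Q)}\int_Q|\eta|\,d\mu .$$

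The load compares the signal in $Q$ with the sampling noise of $4^L$ examples. A square of level $L$ has load at most $D$. We first reduce the problem to one in which every load is polynomial in $L$.

**Lemma 5.** From $4^L$ examples one can construct sets $G^-,G^+$ such that, with probability at least $1-4^{-L}$, we have $G^-\subseteq G^*\subseteq G^+$ and all loads of $\eta\mathbf 1_{G^+\setminus G^-}$ are at most $L^3$.

A *Poisson batch* is a sample whose size is Poisson with mean $4^L$.

**Theorem 6.** Fix $\varepsilon\in(0,\frac12)$, and assume that all loads are at most $L^3$. There are a constant $C_1$ and a rule that uses at most $C\log L$ independent Poisson batches to flag dyadic squares, such that:

1. The flags at any one level are independent, and no square of level $L$ is flagged.
2. If $\Lambda(Q)\ge L^{1/2+\varepsilon}$, then $Q$ is flagged with probability at least $1-L^{-4}$.
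3. If $\Lambda(Q)\le L^{-C_1}$, then $Q$ is flagged with probability at most $L^{-4}$.

The test does not search for the boundary. It uses the fact that a large load forces Haar coefficient energy to concentrate along a curve, and it detects this concentration with a polynomial statistic of degree $O(1/\varepsilon)$.

## 4 Main Results

We first give bounds that hold in every dimension, and then improve the upper bound in the plane. Throughout, $n\ge2$ and
$$\ell:=\log\big(e\min\{n,1/h\}\big).$$

### 4.1 Risk Bounds in Every Dimension

Call $\mathcal G$ **rich** if there are $b\in(0,\frac14]$ and a continuous $f_0:[0,1]^m\to[\frac14,\frac34]$ such that $G_{f_0+\varphi}\in\mathcal G$ for every smooth $\varphi$ with $\|\varphi\|_{C^m}\le b$. Three examples are:

- $\mathcal H_d$, with $f_0=\frac12$;
- the monotone (downward closed) subsets of $[0,1]^2$, with $f_0=\frac34-\frac x2$;
- the convex subsets of $[0,1]^3$, with $f_0=\frac34-\frac14|x|^2$.

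**Theorem 7.** Let $\mathcal G$ be rich. Put $\beta=\frac12$ if $d=2$, and $\beta=\frac34$ if $d\ge3$. Then
$$\mathfrak M_n(\mathcal G,h)\ge c\,\frac{\ell^{\beta}}{\sqrt n},\qquad \mathfrak T_n(\mathcal G,\alpha)\ge c\,\frac{(\log n)^{\beta}}{\sqrt n}.$$
Both bounds hold even when $\mu$ is known to be uniform.

**Proposition 8.** For every $d\ge2$, under (M), ERM over $\mathcal H_d$ satisfies $\mathbb E\,\mathcal E(\widehat G)\le C\ell^{3/4}/\sqrt n$.

Every distribution satisfies (M) with $h=0$, so the two results combine as follows.

**Corollary 9.** For $d\ge3$, $h\in[0,1]$ and $\alpha>0$,
$$\mathfrak M_n(\mathcal H_d,h)\asymp\frac{\ell^{3/4}}{\sqrt n},\qquad \mathfrak T_n(\mathcal H_d,\alpha)\asymp\frac{(\log n)^{3/4}}{\sqrt n}.$$

Thus ERM is minimax optimal for $d\ge3$. The rate $n^{-1/2}$, obtained by setting $\rho=1$ in the classical formula, is unattainable for every finite $\alpha$.

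### 4.2 Analysis of the Planar Case

**Theorem 10.** Let $\mathcal G$ be $\mathcal H_2$ or the class of monotone subsets of $[0,1]^2$. For all $\alpha,\varepsilon>0$,
$$c\,\frac{(\log n)^{1/2}}{\sqrt n}\le\mathfrak T_n(\mathcal G,\alpha)\le\mathfrak M_n(\mathcal G,0)\le C\,\frac{(\log n)^{1/2+\varepsilon}}{\sqrt n}.$$

By Shor's theorem, the minimax risk of monotone classification is therefore smaller than the Rademacher complexity of the class under the uniform marginal, by a factor $(\log n)^{1/4-o(1)}$. The rule that achieves this does not need to know $\mu$.

### 4.3 The Role of Entropy

Let $\mathcal H_d^*$ be the class of fragments $G_f$ where $f:\mathbb R^m\to[0,1]$ is continuous and its finite differences satisfy $|\Delta_v^{m+1}f|\le A|v|^m$. This is the Zygmund version of smoothness $m$. The boundaries in $\mathcal H_d$ and in $\mathcal H_d^*$ both have sup-norm entropy of order $1/\delta$ on $[0,1]^m$ (Kolmogorov and Tikhomirov, 1961; Edmunds and Triebel, 1996).

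**Proposition 11.** For $d\ge3$, we have $\mathfrak M_n(\mathcal H_d^*,h)\asymp\ell/\sqrt n$ and $\mathfrak T_n(\mathcal H_d^*,\alpha)\asymp\log n/\sqrt n$.

Hence the bound of Mammen and Tsybakov cannot be improved under their entropy assumption alone, by any learning rule. This contrasts with density estimation and regression, where the order of the entropy determines the minimax rate under mild conditions (Yang and Barron, 1999).

## 5 Conclusion

At the critical smoothness, many scales contribute to the minimax risk together, and the size of their joint contribution depends on the geometry of the class. The exponent of the logarithm is $3/4$ for Hölder boundaries in dimension at least three, $1$ for Zygmund boundaries in those dimensions, and $1/2$ for Lipschitz or monotone boundaries in the plane.

Our planar bounds still differ by a factor $(\log n)^{o(1)}$, and they do not give the sharp dependence on $h$. The planar rule also uses the assumption that the class contains a Bayes set, and we make no claim about its running time.

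## Appendix A. Useful Inequalities

### A.1 Concentration

The first lemma is Bernstein's inequality combined with a weighted union bound. Here $P_n$ is the empirical measure of $n$ independent draws from $P$.

**Lemma 12.** Let $(\phi_i)$ be a countable family of functions with $|\phi_i|\le1$, and let $\sum_ie^{-H_i}\le1$. With probability at least $1-2e^{-u}$, for all $i$,
$$|(P_n-P)\phi_i|\le\sqrt{2P\phi_i^2\,(H_i+u)/n}+2(H_i+u)/n .$$

### A.2 Anti-Concentration

Ball (1989) proved that a central section of the unit cube of codimension $j$ has volume at most $2^{j/2}$. By the Brunn–Minkowski inequality, parallel sections are no larger. We use the following equivalent form.

**Lemma 13.** Let $\xi$ be uniform on $[-\frac12,\frac12]^N$, and let $a_1,\dots,a_j\in\mathbb R^N$. Suppose that $a_i$ has distance $\sigma_i>0$ from the span of $a_1,\dots,a_{i-1}$. Then $(\langle\xi,a_i\rangle)_{i\le j}$ has a density bounded by $\prod_i\sqrt2/\sigma_i$.

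**Lemma 14.** Let $X$ be a linear combination of independent centered variables, each with fourth cumulant at most its squared variance. Then $\mathbb P\{X\ge0\}\ge1/16$.

**Proof:** We may assume $\mathbb EX^2=1$. Cumulants add, so $\mathbb EX^4\le4$. Hölder's inequality gives $\mathbb E|X|\ge\frac12$. Hence $\frac14\le\mathbb EX_+\le\mathbb P\{X\ge0\}^{1/2}$. ∎

## Appendix B. Proofs of Main Results

### B.1 Proof of Lemma 2

Let $B_{k,w}$ be the closed ball of radius $4^{-k}/100$ about $w$. Start from $\widetilde F_{-1}=0$. Obtain $\widetilde F_k$ by adding to $\widetilde F_{k-1}$ those $\phi_{k,w}$ for which $|\widetilde F_{k-1}|_m\le\lambda$ throughout $B_{k,w}$. Put $\widetilde F=\widetilde F_K$.

Each point lies in a bounded number of balls of a given level, and $\|\phi_{k,w}\|_{C^m}\le C$. At each step, therefore, $|\widetilde F_k|_m(x)$ is either unchanged or at most $\lambda+C$. Hence $\|\widetilde F\|_{C^m}\le\lambda+C$.

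Fix $x$, and let $O_k$ be the open ball of radius $4^{-k}$ about $x$. Every $B_{k,w}$ that meets $O_k$ lies in $O_{k-1}$. So if $|F_k|_m\le\lambda$ on $O_k$ for all $k$, induction gives $\widetilde F_k=F_k$ on $O_k$ for all $k$.

The derivatives of $F_k$ of order at most $m+1$ are bounded by $C4^k$, so $|F_k|_m\le|F_k|_m(x)+C$ on $O_k$. Each derivative of $F_k$ at $x$ of order at most $m$ is a sum of $k+1$ independent centered variables bounded by $C$. By Kolmogorov's maximal inequality, the required event has probability at least $\frac12$ when $\lambda$ is a large multiple of $\sqrt K$. ∎

### B.2 Proof of Theorem 3

Let $X$ denote the integral. It suffices to prove $\mathbb EX^p\le p!\,(C\Gamma)^p$ for all integers $p\ge1$. We have
$$\mathbb EX^p=\int\mathbb E\prod_{i=1}^pq\big(F(x_i)-g(x_i)\big)\,dx_1\cdots dx_p. \tag{1}$$
We bound the integrand by the method of local nondeterminism (Berman, 1973), after arranging the points in a net tree (see Har-Peled and Mendel, 2006).

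*The tree.* Choose index sets $1\in N_0\subseteq\dots\subseteq N_K$, where $N_k$ is maximal subject to its points being at mutual distance at least $4^{-k}$. Let $N_{K+1}=\{1,\dots,p\}$. The level $k_i$ of $i$ is the first $k$ with $i\in N_k$.

The root is $1$, and the other indices of level $0$ are its children. If $k_i\ge1$, the parent of $i$ is a nearest member of $N_{k_i-1}$, which is at distance less than $4^{1-k_i}$. Order the indices by level, breaking ties by label. For $i\ne1$, let $k_i^-$ be the level of the last sibling preceding $i$, or the level of its parent if there is no such sibling.

**Claim.** Let $i\in N_K$ have parent $j$, and put $k=k_i^-$. Every $i'\ne j$ that precedes $i$ satisfies $|x_{i'}-x_i|\ge4^{-k}/30$.

Suppose not. Since $i,i'\in N_{k_i}$, we have $4^{-k_i}<4^{-k}/30$, and so $|x_{i'}-x_j|<4^{-k}/6$. As $j\in N_k$, it follows that $i'\notin N_k$.

Follow the path from $i'$ to the root, and let $i''$ be its last vertex of level greater than $k$. Then $|x_{i'}-x_{i''}|\le\sum_{l\ge k+2}4^{1-l}=4^{-k}/3$, so $|x_{i''}-x_j|<4^{-k}/2$. The parent of $i''$ belongs to $N_k$ and is at least as close to $x_{i''}$ as $x_j$ is. By separation, that parent is $j$. Thus $i''$ is a sibling that precedes $i$ and has level greater than $k$. This contradicts the definition of $k$ and proves the claim.

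*The joint density.* Write $F(x)=\langle\xi,a(x)\rangle$, where $\xi$ lists all the coefficients. For $i\in N_K$, let $\sigma_i$ be the distance from $a(x_i)$ to the span of the preceding vectors. Then $\sigma_1\ge1$.

For $i\ne1$ and $k_i^-\le l\le k_i$, choose $w\in\mathcal W_l$ within $4^{-l}/200$ of $x_i$, and consider the coordinate block $(l,w)$.

- The block of $a(x_i)$ is $4^{-ml}(1,u)$.
- The block of the parent is zero, or is a multiple of $(1,u')$ with $|u'|\le1$ and $|u-u'|\ge4^{l-k_i}$.
- By the claim, the blocks of all other preceding vectors vanish.

The distance from $(1,u)$ to the line spanned by $(1,u')$ is at least $|u-u'|/\sqrt{1+|u'|^2}$. So, whether or not the parent's block vanishes, this block contributes at least $(\frac12 4^{-ml}4^{l-k_i})^2$ to $\sigma_i^2$. Summing over $l$ gives
$$\frac1{\sigma_i}\le2\cdot4^{mk_i}\,\omega(k_i-k_i^-),\qquad\omega(r):=\Big(\sum_{j=0}^r16^{(m-1)j}\Big)^{-1/2}.$$

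Give $i\ne1$ the mark $r_i=k_i-k_i^-$ if $i\in N_K$. Otherwise give it the mark $r_i=*$, with $\omega(*)=1$. Apply Lemma 13 to the indices in $N_K$, and use $q\le4^{mK}$ for the others. The integrand of (1) is then at most $C^p\prod_{i\ne1}4^{mk_i}\omega(r_i)$.

*Summation.* The tree, the order of siblings and the marks determine all the levels. Each $x_i$ lies within $C4^{-k_i}$ of its parent, so the corresponding configurations have volume at most $C^p\prod_{i\ne1}4^{-mk_i}$. There are at most $4^pp!$ labelled rooted trees with ordered siblings. Hence
$$\mathbb EX^p\le C^p\,p!\,\Big(1+\sum_{r=0}^K\omega(r)\Big)^{p-1}.$$
Finally, $\omega(r)\le4^{-r}$ for $m\ge2$, and $\omega(r)=(r+1)^{-1/2}$ for $m=1$. The bracket is therefore at most $C\Gamma$. ∎

### B.3 Proof of Lemma 5

In this proof, $f$ and $f'$ range over 1-Lipschitz maps from $[0,1]$ to itself. We first show that, with probability at least $1-4^{-L}$,
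$$|W(G_f\cap Q)|\le C_2L2^{-L}s(Q)\quad\text{for all } f \text{ and all dyadic } Q. \tag{2}$$

Let $Q$ have level $k$. For $k\le l\le L$, let $A_l$ be the union of the level-$l$ subsquares of $Q$ contained in $G_f$, and let $A_{k-1}=\emptyset$. These sets are staircases with bounded steps. So $A_l\setminus A_{l-1}$ has at most $\exp(C2^{l-k})$ possible values, and its measure is at most $C2^{-k-l}$. Lemma 12 gives, simultaneously for all $Q,l,f$,
$$|W(A_l\setminus A_{l-1})|\le C2^{-L}\sqrt{2^{-k-l}(2^{l-k}+L)}+C4^{-L}(2^{l-k}+L).$$
These bounds sum over $l$ to at most $CL2^{-L-k}$.

The rest of $G_f\cap Q$ lies in the union of the level-$L$ subsquares that meet the graph of $f$. This union has at most $\exp(C2^{L-k})$ possible values and measure at most $C2^{-L-k}$. By Lemma 12, its empirical measure is at most $CL2^{-L-k}$. This proves (2).

Let $\mathcal C$ be the set of $f$ such that
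$$\widehat S(G_{f'}\cap Q)-\widehat S(G_f\cap Q)\le2C_2L2^{-L}s(Q)\quad\text{for all } f' \text{ and } Q .$$
Under (2), we have $f^*\in\mathcal C$, and every $f\in\mathcal C$ satisfies
$$\int_{Q\cap(G_f\triangle G^*)}|\eta|\,d\mu\le4C_2L2^{-L}s(Q)\quad\text{for all } Q. \tag{3}$$
Let $f^+$ and $f^-$ be the pointwise supremum and infimum of $\mathcal C$. Both are 1-Lipschitz. Put $G^\pm=G_{f^\pm}$.

Call a square $R$ *deep* if its upper left corner is at least $2s(R)$ below the graph of $f^+$. A deep square is contained in $G_f$ for some $f\in\mathcal C$. By (3), it satisfies $\int_{R\setminus G^*}|\eta|\,d\mu\le CL2^{-L}s(R)$. The same bound holds trivially for squares of level $L$.

The set $Q\cap G^+$ is covered by the maximal deep subsquares of $Q$, together with the non-deep level-$L$ subsquares that meet $G^+$. Unless $Q$ itself is deep, each of these is within a bounded number of its own side lengths of the graph of $f^+$. Their sides therefore sum to at most $Cs(Q)$ at each level. Hence
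$$\int_{Q\cap G^+\setminus G^*}|\eta|\,d\mu\le CL^22^{-L}s(Q).$$
The argument for $G^*\setminus G^-$ is symmetric, and $2CL^2\le L^3$ for large $L$. ∎

### B.4 Proof of Theorem 6

Call the squares of level $L$ *bins*. For a Poisson batch and a bin $B$, let $U_B$ be the sum of the labels in $B$ plus an independent standard Gaussian variable. The $U_B$ are independent. They have mean $\theta_B=4^L\int_B\eta\,d\mu$, variance $1+4^L\mu(B)\le1+D$ and fourth cumulant $4^L\mu(B)$. So Lemma 14 applies to every linear function of $U-\theta$.

Fix $Q$ of level less than $L$. Below, subsquares of $Q$ have level less than $L$. A subsquare $R$ that is $k$ levels below $Q$ has *depth* $k$ and relative side $s_R=2^{-k}$.

Let $\Pi_R$ be the orthogonal projection onto the vectors that are supported in $R$, are constant on each of its four children, and sum to zero. For $R=Q$, omit the last requirement. These projections are mutually orthogonal, and their sum is the restriction to $Q$.

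Put $e_R=\|\Pi_R\theta\|^2$. A unit vector in the range of $\Pi_R$ has entries of size at most $2/(2^Ls(R))$. Hence
$$e_R\le4\Lambda(R)^2\le4L^3\Lambda(R). \tag{4}$$

*The statistic.* Let $p=\lceil3/\varepsilon\rceil$, and let $r\le L$ be a power of two. Let $\mathcal D_r$ consist of the subsquares of depths $r-1,\dots,2r-2$, and let $\mathcal U_r$ consist of those of depths $0,\dots,r-1$. For vectors $v,v^1,\dots,v^p$ indexed by $\mathcal D_r$, and for $R\in\mathcal D_r$, define
$$V_R(v):=\sum_{Q'\in\mathcal U_r:\,Q'\supseteq R}\ \frac1{s_{Q'}}\sum_{R'\in\mathcal D_r:\,R'\subseteq Q'}s_{R'}v_{R'},$$
$$\Psi_r(v^1,\dots,v^p):=\sum_{R\in\mathcal D_r}s_Rv^1_R\prod_{i=2}^pV_R(v^i).$$
The weights in $V_R$ are inversely proportional to dyadic distance, like those in the linear statistic of Arias-Castro et al. (2008).

From $2p$ batches $U^1,\dots,U^{2p}$, form $\hat e^i_R=\langle\Pi_RU^{2i-1},\Pi_RU^{2i}\rangle$ and $\widehat\Psi_r=\Psi_r(\hat e^1,\dots,\hat e^p)$. This statistic is linear in each batch, and its mean is $\Psi_r(e,\dots,e)$.

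Repeat the computation independently $\lceil4\cdot16^{2p}\log L\rceil$ times. Flag $Q$ if, in some repetition and for some $r$,
$$\widehat\Psi_r\ge r^{p-1}L^{p\varepsilon}. \tag{5}$$
The same batches serve all squares. The flag of $Q$ depends only on the bins in $Q$, which gives item 1.

*Large loads.* Let $\mathcal A$ consist of $Q$ and its subsquares that meet the graph of $f^*$. At each depth, $\sum_{R\in\mathcal A}s_R\le3$.

For bins in $Q$, let $\zeta_B=1$ if the center of $B$ is in $G^*$, and $\zeta_B=-1$ otherwise. Set $\zeta=0$ outside $Q$. At most $3\cdot2^Ls(Q)$ bins of $Q$ meet the graph, so $\langle\zeta,\theta\rangle\ge2^Ls(Q)(\Lambda(Q)-6D)$. Also $\|\Pi_R\zeta\|\le2^Ls(R)$, and $\Pi_R\zeta=0$ for $R\notin\mathcal A$. Therefore
$$\Lambda(Q)-6D\le\sum_{R\in\mathcal A}s_R\sqrt{e_R}.$$

Suppose $\Lambda(Q)\ge L^{1/2+\varepsilon}$. Some $\mathcal D_r$ contributes at least $cL^{1/2+\varepsilon}/\log L$ to this sum. Put $e'=e\mathbf 1_{\mathcal A}$. By the Cauchy–Schwarz inequality, for large $L$,
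$$\Sigma:=\sum_{R\in\mathcal D_r}s_Re'_R\ge\frac{cL^{1+2\varepsilon}}{r\log^2L}\ge3L^\varepsilon .$$
Applying Cauchy–Schwarz at each of the $r$ depths of $\mathcal U_r$ gives
$$\sum_Rs_Re'_RV_R(e')=\sum_{Q'\in\mathcal U_r\cap\mathcal A}\frac1{s_{Q'}}\Big(\sum_{R\subseteq Q'}s_Re'_R\Big)^2\ge\frac{r\Sigma^2}3 .$$
All coefficients of $\Psi_r$ are nonnegative. By Jensen's inequality,
$$\Psi_r(e,\dots,e)\ge\Psi_r(e',\dots,e')\ge\Sigma\,(r\Sigma/3)^{p-1}\ge r^{p-1}L^{p\varepsilon}.$$

Now reveal the $2p$ batches one at a time. At each step, the conditional mean of $\widehat\Psi_r$ changes by a linear function of the new centered batch. By Lemma 14, the change is nonnegative with conditional probability at least $1/16$. So (5) holds with probability at least $16^{-2p}$ in each repetition, which gives item 2.

*Small loads.* For deterministic weights $w_R$, expanding around $\theta$ gives
$$\mathbb E\Big(\sum_Rw_R\hat e^i_R\Big)^2\le\Big(\sum_Rw_Re_R\Big)^2+C\sum_Rw_R^2(1+e_R). \tag{6}$$

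The weight of $R'$ in $V_R$ is at most $2s_{R'}/s_{Q'}$, where $Q'$ is the smallest member of $\mathcal U_r$ containing both $R$ and $R'$. These weights are thus at most $2$, and their squares sum to at most $4r^2$. Writing $V_R=V_R(e)$, we obtain $\mathbb EV_R(\hat e^i)^2\le C(r+V_R)^2$.

Apply (6) to $\hat e^1$ conditionally on the other batches, and use independence and Minkowski's inequality:
$$\mathbb E\widehat\Psi_r^2\le C\Big(\sum_Rs_Re_R(r+V_R)^{p-1}\Big)^2+C\sum_Rs_R^2(1+e_R)(r+V_R)^{2p-2}.$$

By (4), every subsquare $Q'$ satisfies $\sum_{R\subseteq Q'}s_Re_R\le4L^4s_{Q'}\Lambda(Q')$. Consequently,
$$V_R\le4L^8,\qquad\sum_Rs_Re_R\le4L^4\Lambda(Q),\qquad\sum_Rs_R^2V_R\le4L^6\Lambda(Q).$$
Since also $\sum_Rs_R^2\le r$ and $\Lambda(Q)\le L^3$, there is $C_1=C_1(p)$ such that
$$\mathbb E\widehat\Psi_r^2\le Cr^{2p-1}+L^{C_1}\Lambda(Q).$$
If $\Lambda(Q)\le L^{-C_1}$, then (5) has probability at most $CL^{1-2p\varepsilon}\le CL^{-5}$. A union bound over $r$ and the repetitions gives item 3. ∎

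### B.5 Proof of Theorem 7

Set $\nu=\min\{n,1/h\}$ under (M), and $\nu=n^{1/(2+2\alpha)}$ under (T). First suppose that $\nu$ exceeds a sufficiently large constant. Put
$$M=\lceil(n/\nu)^{1/(2m)}\rceil,\qquad H=b(3M)^{-m},\qquad J=b(3M)^{-2m},\qquad N=nJ .$$
Then $c\nu\le N\le\nu$. Let $K=\lfloor(\log_4N)/(4m)\rfloor$. By Lemma 2, we can choose $a=c/\sqrt K$ so that $\|a\widetilde F\|_{C^m}\le\frac12$.

*The prior.* Divide $[0,1]^m$ into $M^m$ equal cubes. Over each cube, consider the box $\{|t-f_0|\le H\}$. Give it local coordinates $(x,y)\in[-1,2]^m\times[-1,1]$ by rescaling the cube and setting $y=(t-f_0)/H$. Lebesgue measure becomes $J\,dx\,dy$.

In each box, draw an independent copy of $(F,\widetilde F)$ and let the boundary be $y=a\widetilde F(x)$. The resulting global boundary is $f_0+\varphi$ with $\|\varphi\|_{C^m}\le b$.

Let $\mu$ be uniform, and let $\eta=\operatorname{sgn}(f_0-t)$ outside the boxes. Inside a box, let
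$$\eta(x,y)=\frac\tau{\sqrt N}\,\mathbf 1_E(x)\,\psi\big(a\widetilde F(x)-y\big)+\frac1N\operatorname{sgn}\big(a\widetilde F(x)-y\big),$$
where $\operatorname{sgn}0=1$, $E=\{x\in[0,1]^m:\widetilde F(x)=F(x)\}$, and
$$\psi(s)=\frac s{s^2+\delta^2},\qquad\delta=a4^{-mK},\qquad\tau^2=\frac{c_1a}{2\pi^2\Gamma}.$$

Since $|\psi|\le1/(2\delta)$ and $4^{mK}\le N^{1/4}$, we have $|\eta|\le1$. The set $G_{f_0+\varphi}$ is a Bayes set. Moreover, $|\eta|\ge1/\nu$ everywhere, and $\mu\{|\eta|<1\}\le2H\le\sqrt{\nu/n}$. This gives (M). It also gives (T), because in that case $\sqrt{\nu/n}=\nu^{-\alpha-1/2}\le C_0\nu^{-\alpha}$.

*Overlap with a ghost boundary.* Fix a box $B$. Let $\eta'$, with associated $F'$, be an independent copy of $\eta$ on $B$, and put $T=n\int_B\eta\eta'\,d\mu$. The Fourier transform of $\psi$ is $-i\pi\operatorname{sgn}(\omega)e^{-\delta|\omega|}$, so
$$\int_{\mathbb R}\psi(av-y)\,\psi(av'-y)\,dy=\frac{2\pi\delta}{a^2(v-v')^2+4\delta^2}=\frac{\pi^2}a\,q(v-v'),$$
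where $q$ is the Cauchy density of scale $2\cdot4^{-mK}$. When $|av|,|av'|\le\frac12$, the integrand is positive for $|y|>1$. Restricting to $[-1,1]$ therefore decreases the integral.

The terms of $T$ that involve the second summand of $\eta$ or $\eta'$ total at most $CK/\sqrt N\le1$. Since $q\ge0$, we may drop the indicators, and obtain
$$T\le1+\frac{c_1}{2\Gamma}\int_{[0,1]^m}q(F-F')\,dx .$$
Theorem 3, applied conditionally on $F'$, yields $\mathbb Ee^{2T}\le2e^2$.

*The risk.* Let $\hat s=2\cdot\mathbf 1_{\widehat G}-1$. The excess risk in $B$ is $\frac12\int_B(|\eta|-\hat s\eta)\,d\mu$. By Lemma 2,
$$\mathbb E\int_B|\eta|\,d\mu\ge\frac{J\tau}{2\sqrt N}\int_{-1/2}^{1/2}|\psi|\ge c\,\tau K\sqrt{J/n}. \tag{7}$$

Condition on the boundaries in the other boxes. Let $\mathbb E_0$ refer to sampling with $\eta$ replaced by zero on $B$, and let $\mathbb E_\eta$ refer to the prior on $B$. The likelihood ratio is $\mathcal L_\eta=\prod_{Z_i\in B}(1+Y_i\eta(Z_i))$, and $\mathbb E_0[\mathcal L_\eta\mathcal L_{\eta'}]=(1+T/n)^n$. By Cauchy–Schwarz,
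$$\mathbb E\int_B\hat s\eta\,d\mu=\mathbb E_0\int_B\hat s\,\mathbb E_\eta[\mathcal L_\eta\eta]\,d\mu\le\Big(\mu(B)\,\mathbb E\Big[\frac Tn\Big(1+\frac Tn\Big)^n\Big]\Big)^{1/2}\le C\sqrt{J/n}. \tag{8}$$
The last step uses $T(1+T/n)^n\le e^{2T}$ for $T\ge-n$.

Subtract (8) from (7) and sum over the boxes. Since $M^m\sqrt J=3^{-m}\sqrt b$, the average excess risk is at least
$$(c\,\tau K-C)/\sqrt n. \tag{9}$$
Finally, $\tau K\asymp K\sqrt{a/\Gamma}\asymp K^\beta$, and $K\asymp\log\nu$.

*Bounded $\nu$.* In this case the classical noiseless bound suffices. Take $M=\lceil n^{1/(2m)}\rceil$ and $|\eta|=1$. In each box, let the boundary be $y=0$ or $y=\chi(x)/\|\chi\|_{C^m}$ with equal probability. The region between the two has measure in $[c/n,1/(2n)]$, so it contains no example with probability at least $\frac12$. The average excess risk is thus at least $cM^m/n\ge c/\sqrt n$. ∎

### B.6 Proof of Proposition 8

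*Approximations.* This step is the case of Talagrand's (1994) ellipsoid theorem that we need. Extend a boundary $f$ to a function of period $3$ with $W^{m,2}$ norm at most $C$. Let $f^{(j)}$ be its Fourier component with integer frequencies satisfying $2^j\le1+|\omega|^m<2^{j+1}$. This component lies in a space of dimension at most $C2^j$, and $\sum_j4^j\|f^{(j)}\|_2^2\le C$.

Let $b_k$ be the least power of two that is at least $2^{-k}$ and at least $\sup_j2^{-|j-k|/2}2^j\|f^{(j)}\|_2$. Then $\sum_kb_k^2\le C$, and $b_k$ has at most $k+C$ possible values.

For $j\le k$, the component $f^{(j)}$ lies in the ball of radius $2^{-k}b_k2^{3(k-j)/2}$. Round it to a fixed net of this ball of accuracy $2^{-k}b_k2^{j-k}$, which can be chosen with log-cardinality at most $C2^j(k-j+1)$. Discard the components with $j>k$. The result $f_k$ belongs to a fixed family of size at most $\exp(C2^k)$, and
$$\mu(G_f\triangle G_{f_k})\le C\|f-f_k\|_2\le C2^{-k}b_k .$$

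Put $\bar k=\lceil\log_2\sqrt n\rceil$. Choose $\bar f$ with $\|f-\bar f\|_\infty\le2^{-\bar k}$ on $[0,1]^m$ from a fixed net of size at most $\exp(C2^{\bar k})$.

*Chaining.* Let $u\ge1$. By Lemma 12, the following two statements hold with probability at least $1-Ce^{-u}$. First,
$$|W(G)-W(G')|\le Cu\Big(\sqrt{2^k\mu(G\triangle G')/n}+2^k/n\Big)$$
for every $k\le\bar k$ and all $G,G'$ among $G^*$ and the approximations of level at most $k$. Here the sets $G_{\bar f}$ count as level $\bar k$. Second, every band $\{|t-\bar f(x)|\le2^{-\bar k}\}$ has empirical measure at most $Cu/\sqrt n$.

Given $f$, let $k_0\le\bar k$ be the largest index with $2^{-k_0}\ge\mu(G_f\triangle G^*)$. Chain through $G^*,G_{f_{k_0}},\dots,G_{f_{\bar k}},G_{\bar f},G_f$. By Hölder's inequality,
$$\sqrt n\,|W(G_f)-W(G^*)|\le Cu\Big(1+\sum_{k=k_0}^{\bar k}\sqrt{b_k}\Big)\le Cu\log^{3/4}\big(e+\sqrt n\,\mu(G_f\triangle G^*)\big).$$

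For ERM, the left side is at least $X:=\sqrt n\,\mathcal E(\widehat G)$. Hence $X\le Cu\log^{3/4}(en)$. If $h>0$, then (M) also gives
$$X\le Cu\log^{3/4}(e+X/h)\le Cu\big(\log^{3/4}(e/h)+\sqrt X\big).$$
Thus $X\le Cu^2\ell^{3/4}$, and integrating the tail gives the claim. ∎

### B.7 Proof of Theorem 10

The lower bound is Theorem 7. For the upper bound, a vertical contraction makes the boundaries in $\mathcal H_2$ 1-Lipschitz. A rotation by $45^\circ$ followed by a contraction does the same for monotone sets, up to null sets. These maps change only the density bound, so we may work in the setting of Section 3, with $\varepsilon<\frac12$ and $n$ large.

Choose $L$ with $4^L\asymp n/\log\log n$ so that the following have total expected size at most $n/2$: a first sample of size $4^L$, the batches of Theorem 6, and a last sample of size $4^L$. Their total size exceeds $n$ with probability at most $e^{-cn}$. Since $\varepsilon$ is arbitrary, it suffices to achieve expected excess risk $C2^{-L}L^{1/2+\varepsilon}$. Events of probability $O(4^{-L})$ can be ignored.

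*Step 1: bounding the loads.* Apply Lemma 5 to the first sample, and condition on its success. Put $\Omega=G^+\setminus G^-$, and replace all later labels outside $\Omega$ by fair coins. The new regression function $\eta\mathbf 1_\Omega$ has Bayes set $G^*$ and loads at most $L^3$.

For any $G$, the original excess risk of $G^-\cup(G\cap\Omega)$ equals the new excess risk of $G$. We therefore assume from now on that all loads are at most $L^3$.

*Step 2: a sparse tree.* Run the rule of Theorem 6. *Mark* a square if it is flagged, or if one of the two squares above it or the two squares below it is flagged. Let $\mathcal R$ consist of the marked squares all of whose ancestors are marked. We show that, with probability $1-O(4^{-L})$,
$$\sum_{Q\in\mathcal R}s(Q)\le L^C. \tag{10}$$

Call a flag *false* if its square has load at most $L^{-C_1}$. At each level, $\sum_Qs(Q)\Lambda(Q)=\Lambda(\mathcal Z)\le L^3$. So the remaining flagged squares of that level have total side at most $L^{C_1+3}$.

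Choose $j$ with $L^4\le4^j<4L^4$. The marks of the descendants of $Q$ that lie $j$ levels below it depend on at most $3\cdot4^j$ independent flags. The expected number of false flags among them is at most $12$. By Chernoff's bound, this number exceeds $4L$ with probability at most $Ce^{-4L}$.

A union bound over $Q$ shows that, with the stated probability, the descendants marked through false flags always have total side at most $20L2^{-j}s(Q)\le s(Q)/2$. Let $t_k$ be the total side of the level-$k$ squares in $\mathcal R$. Then $t_{k+j}\le t_k/2+5L^{C_1+3}$, and $t_k\le2^j$ for $k<j$. This proves (10).

*Step 3: a data-dependent class.* For $x\in[0,1]$, let the measure $\pi_x$ put a unit atom at the height of the center of each square of $\mathcal R$ lying over $x$. Its total mass $N(x)$ satisfies $\int_0^1N(x)\,dx\le L^C$ by (10).

A *program* assigns an instruction to every dyadic interval of level $0,\dots,L$. The instruction is either *default* or one of 18 *special* instructions. A special instruction consists of an integer $i\in\{-4,\dots,4\}$ and the word *stop* or *go*. The *cost* of a program is the total length of its special intervals.

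A program produces step functions $g_{-1}=\frac12,g_0,\dots,g_L$. Let $I$ have level $k$, and let $v$ be the value of $g_{k-1}$ on $I$. The value of $g_k$ on $I$ is defined as follows.

- If a strict ancestor of $I$ says *stop*, it is $v$.
- Otherwise, under a special instruction, it is $v+i2^{-k}$.
- Otherwise, for each $x\in I$, take the least median of $\pi_x$ restricted to $[v-5\cdot2^{-k},v+5\cdot2^{-k}]$, or take $v$ if this restriction is zero. The value is the least median of these numbers for $x$ uniform in $I$.

In every case $|g_k-g_{k-1}|\le5\cdot2^{-k}$. The learner runs ERM on the last sample over the sets $G_{g_L}$ produced by programs of cost at most $C_3\log L$. The constant $C_3$ is fixed in the next step.

*Step 4: the class contains a good classifier.* Call an interval *live* if all squares over it that meet the graph of $f^*$ belong to $\mathcal R$. We choose instructions from the top down, maintaining $|g_k-f^*|\le2^{1-k}$ on every interval reached. A suitable special instruction always maintains this bound.

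At an interval that is not live, use such an instruction and stop. At a live interval, use the default if it maintains the bound, and otherwise use a special instruction and go. Intervals that are not reached get the default. No interval of level $L$ is live, so the stopping intervals partition $[0,1]$ and cost $1$ in total.

To bound the remaining cost, put
$$a_k(x)=\pi_x\big([f^*(x)-2^{-k},f^*(x)+2^{-k}]\big),\qquad k\in\mathbb Z .$$
This is nonincreasing in $k$, and it is at least $1$ when $x$ lies in a live interval of level $k$. Call $k$ *bad for $x$* if $1\le a_k(x)\le a_{k-4}(x)/2$. There are at most $4\log_2(1+N(x))$ such levels.

Let $I$ be a live interval of level $k$ that is reached, and let $x\in I$. The window in the default rule contains the $2^{-k}$-neighborhood of $f^*(x)$ and lies in its $2^{4-k}$-neighborhood. If $k$ is not bad for $x$, the median for $x$ is therefore within $2^{-k}$ of $f^*(x)$. If this holds on more than half of $I$, the default value is within $2^{1-k}$ of $f^*$ throughout $I$. Hence the total cost is at most
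$$1+8\int_0^1\log_2(1+N(x))\,dx\le C_3\log L,$$
by Jensen's inequality.

Now consider a stopping interval $I$. Some square $Q$ over $I$ meets the graph and is not in $\mathcal R$. Its parent, if it has one, is in $\mathcal R$, so $Q$ is unmarked. The region between $g_L$ and $f^*$ over $I$ is therefore covered by at most five unflagged squares, namely $Q$ and its vertical neighbors.

Over all stopping intervals, the covering squares of load less than $L^{1/2+\varepsilon}$ contribute at most $5\cdot2^{-L}L^{1/2+\varepsilon}$ to the excess risk. The other covering squares belong to the deterministic family of squares within two places of the graph, whose total side is at most $CL$. By Theorem 6, their expected contribution is at most $CL\cdot L^{-4}\cdot L^32^{-L}$. Thus this program has expected excess risk at most $C2^{-L}L^{1/2+\varepsilon}$.

*Step 5: uniform convergence over the class.* Condition on $\mathcal R$. Put a product distribution on programs that gives each special instruction probability $1/(18L)$. Suppose a program has $n_l$ special intervals at level $l$. Its instructions up to level $k$ determine $g_{k-1}$ and $g_k$, and they have probability at least $e^{-H_k}$, where
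$$H_k=\sum_{l\le k}\big(n_l\log(18L)+2^{l+1}/L\big).$$
The cost constraint gives $\sum_k2^{-k}H_k\le C\log^2L$.

Apply Lemma 12 at each level, with $u=CL$. With probability at least $1-4^{-L}$, every permitted program satisfies
$$|W(G_{g_L})-W(G_{g_{-1}})|\le C\sum_{k=0}^L\Big(2^{-L}\sqrt{2^{-k}(H_k+L)}+4^{-L}(H_k+L)\Big)\le C2^{-L}\sqrt L\log L,$$
where the last step uses Cauchy–Schwarz. ERM loses at most twice this amount relative to the program of Step 4, which proves the theorem. ∎

### B.8 Proof of Proposition 11

For the upper bound, repeat the chaining in B.6, taking $f_k$ from a sup-norm net of accuracy $2^{-k}$ and size at most $\exp(C2^k)$. This replaces $b_k$ by $1$, and hence the exponent $3/4$ by $1$.

For the lower bound, repeat B.5 with $f_0=\frac12$ and $b=\frac14$, with $F$ in place of $\widetilde F$, and with $a$ a small constant. Since $|F|\le C$, we still have $|aF|\le\frac12$.

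Put $r_k=4^{-k}/(3M)$. The level-$k$ part of $\varphi$ is bounded by $Car_k^m$, and its derivatives of order $m+1$ are bounded by $Ca/r_k$. Therefore
$$|\Delta_v^{m+1}\varphi|\le Ca\sum_k\min\{r_k^m,\ |v|^{m+1}/r_k\}\le Ca|v|^m,$$
so the Bayes set belongs to $\mathcal H_d^*$. The same estimate covers the noiseless construction after its bump is multiplied by $a$. For $m\ge2$, the parameter $\tau$ is now a constant, and (9) gives the lower bound $c\log\nu/\sqrt n$. ∎
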